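# The Causal Diagrams Needed to Bound Effects under Markov Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional independences determine a causal diagram only up to a Markov equivalence class, summarized by a Partial Ancestral Graph (PAG). Sharp bounds on a causal effect can be found by bounding it in every diagram of the class. Bellot (2024) observed that the maximally confounded diagrams suffice, and conjectured that an enumeration strategy must examine all of them in the worst case. We prove this conjecture and describe these diagrams completely. For every PAG, they correspond one-to-one to an orientation followed by a sequence of maximal cliques, and they can be listed with polynomial delay and space. None can be omitted, since each is the only diagram attaining the bound on some weighted sum of causal effects. On $n$ variables the list has worst-case length $3^{(1/12+o(1))n^2}$, and this many diagrams are needed already for one binary treatment and one binary outcome. We also give a polynomial-time test of whether a given set of direct causes and hidden confounders can be present together.

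## 1 Introduction

An analyst who wants the effect of a treatment $X$ on an outcome $Y$ often has only observational data. Given a causal diagram, the values of the effect that agree with the data can be found by linear or polynomial programming (Balke and Pearl, 1997; Zhang et al., 2022; Duarte et al., 2024). Without a diagram, one can assume faithfulness and learn a PAG. The effect then ranges over the values allowed by all Markov equivalent (ME) diagrams.

Much is known about the Maximal Ancestral Graphs (MAGs) that a PAG represents. In particular, they can be listed with polynomial delay (Wang et al., 2025). A MAG, however, does not record whether a cause and its effect also share a hidden confounder, and this is what bounds depend on. The visibility criterion of Zhang (2008a) says when one edge can be confounded. It does not say which edges can be confounded together. In $V\leftarrow X\to W$, either edge can be confounded without losing the separation of $V$ and $W$, but not both.

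Bellot (2024) gave analytical bounds from a PAG and, since these were not known to be sharp, studied the enumeration of diagrams. That paper reduces the class to maximally bi-directed diagrams, exhibits two that are incomparable, and conjectures that all may have to be considered. It leaves open what these diagrams are in general, whether they can be listed efficiently, and how many are needed. We answer these questions.

- **Section 4.** We give a bijective description of the maximal diagrams of any PAG and list them with delay $O(n^4)$ (Thm. 1). We decide in polynomial time whether given edges occur together in some ME diagram (Thm. 2). For MAGs, this question is NP-hard already for two bi-directed edges (Wang and Zhou, 2026).
- **Section 5.** For every PAG, the maximal diagrams form the unique smallest set that preserves the bounds on all weighted sums of effects (Thm. 3). There are PAGs in which all of them are needed for a single effect $P_x(y)$ (Thm. 4). The worst-case number is $3^{(1/12+o(1))n^2}$ (Thm. 5), compared with at most $n!$ equivalent graphs when hidden confounding is excluded.

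Proofs are in Appendix B.

### 1.1 Preliminaries

A structural causal model $M$ has $n$ observed variables $\mathbf V$ with finite domains, mutually independent exogenous variables, and recursive assignments $V\leftarrow f_V(pa_V,\mathbf U_V)$. Its diagram has $V\to W$ if $V$ is an argument of $f_W$, and $V\leftrightarrow W$ if $\mathbf U_V\cap\mathbf U_W\ne\emptyset$. A pair carrying both edges is a *bow*, written $V\Rightarrow W$. We call $M$ a model *on* $G$ if its diagram is a subgraph of $G$. Its observational distribution is $P_M$, and $P_{\mathbf x}(\mathbf y)$ is the effect of $do(\mathbf x)$.

The sets $pa(V)$ and $sp(V)$ contain the parents and the spouses (bi-directed neighbours) of $V$. The capitalized sets $Pa$, $Sp$, $An$ (ancestors) and $De$ (descendants) include their argument, and extend to sets by union. A set is *ancestral* if it contains its ancestors. A *component* is a connected component under bi-directed edges. A *collider path* is a path on which both edges at every interior node have an arrowhead at that node. A collider path between $A$ and $B$ is *inducing* if it lies within $An(\{A,B\})$.

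## 2 Problem formulation

Let $[\mathcal P]$ be the set of diagrams whose $d$-separations are those of the PAG $\mathcal P$. A distribution is *faithful* to $\mathcal P$ if its conditional independences are exactly these separations. A *query* $\theta$ is a real function of the model. For $\mathcal K\subseteq[\mathcal P]$, put
$$\Theta(\mathcal K,P)=\{\theta(M): P_M=P,\ M\text{ is a model on some }G\in\mathcal K\}.$$
Under faithfulness, $\Theta([\mathcal P],P)$ is the set of values that the data allow (Bellot, 2024, Prop. 2).

**Definition 1 (Sufficient set).** A set $\mathcal K\subseteq[\mathcal P]$ is *sufficient* for $\theta$ if $\Theta(\mathcal K,P)$ and $\Theta([\mathcal P],P)$ have the same infimum and the same supremum for every positive $P$ faithful to $\mathcal P$.

We take $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. An *enumeration strategy* produces a sufficient set from the PAG and the query, and runs a diagram-specific solver on each member.

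**Definition 2 (Maximal diagram).** A member of $[\mathcal P]$ is *maximal* if it is not a proper subgraph of another member. We write $\mathrm{Max}(\mathcal P)$ for the set of maximal diagrams.

A model on a diagram is also a model on every larger diagram. Hence $\Theta(\mathrm{Max}(\mathcal P),P)=\Theta([\mathcal P],P)$ for every query, including conditional and counterfactual ones. This is the reduction in Bellot (2024, Props. 7 and 8). Our task is to find $\mathrm{Max}(\mathcal P)$ and to decide whether anything smaller suffices.

## 3 Equivalence classes and closed diagrams

We assume no selection bias, so the edges of a PAG have the forms $\to$, $\leftrightarrow$, $\circ\!\!\to$ and $\circ\!\!-\!\!\circ$. Edges of the last form make up the *circle graph*. A *Loyal Equivalent Graph* (LEG) is a MAG in the class whose only bi-directed edges are those of $\mathcal P$. We use four published facts.

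- **(F1)** For a diagram $G$, let $\mathrm{MAG}(G)$ join the pairs connected by an inducing path, with $A\to B$ if $A\in An(B)$ and $A\leftrightarrow B$ if neither is an ancestor of the other. It has the same separations and ancestor relations as $G$ (Richardson and Spirtes, 2002; Zhang, 2008a). The MAGs are the diagrams with $\mathrm{MAG}(G)=G$.
- **(F2)** The directed edges of any MAG are contained in some ME LEG (Zhang and Spirtes, 2005, Prop. 2).
- **(F3)** The circle graph is chordal. Replacing each $\circ\!\!\to$ by $\to$, and orienting the circle graph without cycles or unshielded colliders, gives a MAG in the class. If $W\circ\!\!-\!\!\circ T$ and $\mathcal P$ has an edge from $U$ with an arrowhead at $T$, then it has an edge from $U$ with an arrowhead at $W$, and one is bi-directed exactly when the other is (Zhang, 2008b, Thm. 2 and supporting lemmas; Zhang and Spirtes, 2005, Prop. 3).
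- **(F4)** For any diagram and any domains of size at least two, some model on the diagram has a positive faithful distribution. This is the theorem of Meek (1995), applied with one latent parent per bi-directed edge.

The LEGs are exactly the graphs constructed in (F3). Indeed, an LEG directs every edge that has a circle. Suppose it orients two circle edges as $U\to T\leftarrow W$. Then $U$ and $W$ are adjacent, since unshielded colliders appear in $\mathcal P$. Their edge is a circle edge, since an arrowhead on it would, by (F3), give an arrowhead at $T$.

**Definition 3 (Closed diagram).** A diagram $G$ is *closed over* a MAG $L$ if it arises from $L$ by turning some directed edges into bows, and every bow $V\Rightarrow W$ satisfies
$$Pa(V)\subseteq Pa(W)\quad\text{and}\quad Sp_G(V)\subseteq Sp_G(W).$$

In words, $W$ has access to everything that determines $V$.

**Proposition 1 (Normal form).**

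1. If $G$ is closed over $L$, then $\mathrm{MAG}(G)=L$.
2. Suppose $H$ arises from $L$ by adding bows and $\mathrm{MAG}(H)=L$. There is a least diagram containing $H$ that is closed over $L$. This *closure* has the same components as $H$ on every ancestral set.
3. Every maximal diagram is closed over an LEG.

In particular, the maximal diagrams are the maximally bi-directed diagrams that Bellot (2024) builds from LEGs.

## 4 Listing the maximal diagrams

Bows cannot be added one at a time independently. Some force others and some exclude others. The following grouping removes these interactions.

**Definition 4 (Blocks and readers).** Let $\mathbf K$ be a non-empty set connected by bi-directed edges of an LEG $L$, and let $\partial\mathbf K=Sp_L(\mathbf K)\setminus\mathbf K$. A node $W$ is a *reader* of $\mathbf K$ if
$$Pa(\mathbf K)\subseteq pa(W)\quad\text{and}\quad\partial\mathbf K\subseteq sp_L(W).$$
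We call $\mathbf K$ a *block* if its set of readers $R(\mathbf K)$ is non-empty.

In $L$, no node is both a parent and a spouse of $W$. A block read by $W$ is therefore a component of $L$ on $pa(W)$. So the blocks are easy to find, and each edge $V\to W$ belongs to at most one pair $(\mathbf K,W)$ with $V\in\mathbf K$ and $W\in R(\mathbf K)$. This gives $\sum_{\mathbf K}|R(\mathbf K)|\le n^2$.

**Algorithm 1 (Maximal diagrams).** For each LEG $L$ of $\mathcal P$:

1. Fix a topological order of $L$. Sort the blocks by their last node, latest first, breaking ties arbitrarily. Set $G=L$.
2. For each block $\mathbf K$ in turn, branch over the maximal cliques $\mathbf C_{\mathbf K}$ of the bi-directed graph of $G$ on $R(\mathbf K)$. Add $V\leftrightarrow W$ to $G$ for all $V\in\mathbf K$ and $W\in\mathbf C_{\mathbf K}$.
3. Output $G$ at the end of each branch.

**Theorem 1 (Structure and listing).** Algorithm 1 outputs every member of $\mathrm{Max}(\mathcal P)$ exactly once, and nothing else. It runs with delay $O(n^4)$ and polynomial space.

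The algorithm performs no test of equivalence, maximality or repetition. Every sequence of choices gives a new maximal diagram.

**Example 1.** Consider the PAG $W\circ\!\!\to X\leftarrow\!\!\circ Z$, $Z\to Y$, $X\to Y\to S$ from Bellot (2024, Fig. 2). It has one LEG. The blocks are $\{W\}$, read by $X$, and $\{Z\}$, read by $X$ and $Y$. Since $X$ and $Y$ are not spouses, there are two maximal diagrams. Both have $W\leftrightarrow X$. One also has $Z\leftrightarrow X$, and the other has $Z\leftrightarrow Y$. ∎

An analyst may also know or suspect that certain causes and confounders are present. The next result extends the visibility test from one edge to any set of edges.

**Theorem 2 (Joint test).** Given a PAG $\mathcal P$ and a diagram $F$ on the same nodes, one can decide in polynomial time whether some member of $[\mathcal P]$ contains $F$. The maximal diagrams containing $F$ can be listed with polynomial delay.

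This is consistent with the hardness result of Wang and Zhou (2026). A bi-directed edge in a MAG also denies that either endpoint causes the other, whereas in a diagram it only asserts a confounder.

## 5 The cost of enumerating causal diagrams

We first show that the list cannot be shortened for any PAG.

**Theorem 3 (Every maximal diagram is needed).** Let $\mathcal P$ be any PAG over binary variables, and let $G\in\mathrm{Max}(\mathcal P)$. There are a positive faithful $P$ and a non-negative linear combination $\theta$ of causal effects such that
$$\inf\Theta(\{G\},P)<\inf\Theta(\{H\},P)\qquad\text{for every }H\in[\mathcal P]\setminus\{G\}.$$
Consequently, a subset of $[\mathcal P]$ is sufficient for all such queries if and only if it contains $\mathrm{Max}(\mathcal P)$.

The query in Thm. 3 depends on $G$. In the next result it is one fixed effect.

**Theorem 4 (One effect can need every maximal diagram).** For all $r\ge2$ and $s\ge1$, there is a PAG on $r+3s+6$ nodes, including binary nodes $X$ and $Y$, with exactly $3^{rs}$ maximal diagrams and the following property. For each maximal $G$ and each $\delta>0$, there is a positive faithful $P$ such that:

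1. every maximal diagram has a model generating $P$;
2. the sharp upper bound on $P_{X=0}(Y=1)$ is at least $1-\delta$ in $G$;
3. this bound is at most $3/4+\delta$ in every other maximal diagram.

This proves Bellot's conjecture. Omitting a single diagram can shift the bound by almost $1/4$, although all the remaining diagrams fit the data. In the construction $X$ has just one neighbour, and the maximal diagrams agree on all edges at $X$, at that neighbour and at $Y$.

Let $\mu(n)$ be the largest size of $\mathrm{Max}(\mathcal P)$ over PAGs on $n$ nodes. Let $\kappa(n)$ be the size of a smallest sufficient set for $P_x(y)$, maximized over such PAGs, finite domains, and binary nodes $X,Y$.

**Theorem 5 (Worst-case cost).**
$$3^{\,n^2/12-O(n)}\ \le\ \kappa(n)\ \le\ \mu(n)\ \le\ 3^{\,n^2/12+O(n^{5/3}\log n)}.$$

The constant has a simple origin. A graph on $t$ nodes has at most $3^{t/3}$ maximal cliques. The edges of an LEG that offer a real choice of clique form a graph with few triangles, so there are at most about $n^2/4$ of them.

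## 6 Conclusions

Every PAG has a canonical list of causal diagrams, to which partial identification from the PAG reduces exactly. We have described this list, generated it with polynomial delay, shown that it has no redundant member, and found the leading term in the exponent of its worst-case length. A general method for sharp bounds that avoids this cost must do more than select diagrams from the PAG and the query and solve each separately.

# Appendix

## A Related work and limitations

### A.1 Related work

The closest work is Bellot (2024), who posed the problem and gave search procedures for LEGs and maximally bi-directed diagrams, the latter without a delay guarantee. Point identification from a PAG is treated by Jaber et al. (2019) and Park and Lee (2026). Guo and Perković (2021) give a minimal enumeration of possible effects when there are no hidden confounders. For local independence graphs, every equivalence class has a single greatest element (Mogensen and Hansen, 2020), in contrast with Thm. 5. Ansanelli et al. (2024) determine which latent structures can be distinguished by observation and intervention. Thm. 3 separates one diagram from the rest of its class by a single bound at a faithful distribution.

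Several of our tools have precedents. The inclusions in Def. 3 resemble the conditions for changing edge marks in Zhang and Spirtes (2005) and Drton and Richardson (2008). The proof of Thm. 2 adapts the sink elimination of Dor and Tarsi (1992). Letting a variable react when a confounded parent departs from its natural value is the usual way to attain the bounds of Manski (1990). The construction for Thm. 4 is in the style of a Bell game; see Evans (2023) for the link between bi-directed PAG edges and inequality constraints. The proof of Thm. 5 uses the fingerprint method of Kleitman and Winston (1982). Balogh and Petříčková (2014) combine related container arguments with counts of maximal independent sets.

### A.2 Limitations

We take the PAG as given and do not reduce the cost of solving an individual diagram. The lower bounds concern lists chosen from the PAG and the query. They do not exclude methods that use the numerical values of $P$ to choose diagrams. For a particular PAG and a particular effect, a shorter list may suffice. In Thm. 4 all variables are binary except one, which has $2^r$ values.

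## B Proofs

### B.1 The normal form

**Lemma 1.** Let $A$ and $B$ be joined by an inducing path $\pi$ in $G$. Then $\mathrm{MAG}(G)$ is unchanged by adding $A\to B$ if $A\in An(B)$, or by adding $A\leftrightarrow B$ if $\pi$ has arrowheads at both ends. The latter holds whenever neither node is an ancestor of the other.

*Proof.* If $\pi$ has a tail at $B$, then $B$ is a parent of a node in $An(\{A,B\})$, so $B\in An(A)$ by acyclicity. The same holds with $A$ and $B$ exchanged. This proves the last claim. It also shows that, in both cases, $\pi$ has an arrowhead wherever the new edge does.

The new edge changes no ancestor relation. Suppose it lies on an inducing path between $C$ and $D$. Replace it by $\pi$. The result is a walk in $G$ within $An(\{C,D\})$ whose interior nodes are all colliders. Deleting the portions between repeated nodes leaves an inducing path in $G$. ∎

**Proposition 1 restated.** *(1) Closed diagrams over $L$ have MAG $L$. (2) Closures exist and preserve components on ancestral sets. (3) Maximal diagrams are closed over LEGs.*

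*Proof.* (1) The graphs $G$ and $L$ have the same ancestor relations. Suppose $G$ has an inducing path between two nodes that are not adjacent in $L$. Choose a shortest one and, subject to that, one with the fewest edges outside $L$. Since $L$ is a MAG, the path uses the bi-directed edge of some bow $V\Rightarrow W$.

If $V$ is an endpoint, replace this edge by $V\to W$. Otherwise the other edge at $V$ is $Z\to V$ or $Z\leftrightarrow V$. By closedness, $Z$ has an edge of the same type to $W$, so $V$ can be bypassed. Both cases contradict the choice of path.

(2) Let $V\Rightarrow W$ be a bow. If $Z\to V$, then $Z\to V\leftrightarrow W$ is inducing, so $Z\to W$ is in $L$. If $Z\leftrightarrow V$ and $Z\neq W$, then $Z\leftrightarrow V\leftrightarrow W$ is inducing. So $Z$ and $W$ are adjacent in $L$, and by Lemma 1 we may add $Z\leftrightarrow W$ without changing the MAG.

Repeating this gives a closed diagram. Each added edge is forced by Def. 3, so this diagram is the least one. An ancestral set containing $Z$ and $W$ also contains $V$, so its components do not change.

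(3) Let $G$ be maximal and let $L_0=\mathrm{MAG}(G)$. By Lemma 1, $L_0\subseteq G$. By (F2), take an LEG $L$ containing the directed edges of $L_0$. Put $H=G\cup L$. Its directed edges are those of $L$, and any edge of $H$ outside $G$ is a directed edge whose endpoints are spouses in $L_0$.

Let $C,D$ be non-adjacent in $L$, and put $\mathbf A=An_L(\{C,D\})$. A path in $L$ that connects them given $\mathbf A\setminus\{C,D\}$ would be inducing. This set therefore separates them in $L$, and hence in $G$. So $G$ has no collider path between them within $\mathbf A$. Neither does $H$, since edges outside $G$ can be replaced by bi-directed edges of $G$.

Thus $\mathrm{MAG}(H)=L$. By (2) and maximality, $G$ equals $H$ and its closure. ∎

### B.2 Structure and listing

**Theorem 1 restated.** *Algorithm 1 lists $\mathrm{Max}(\mathcal P)$ without repetition, with delay $O(n^4)$ and polynomial space.*

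*Proof.* Fix an LEG $L$ and its topological order. A bow between two readers of $\mathbf K$ comes from a block containing one of these readers. That block has a later last node than $\mathbf K$. Therefore:

$(*)$ *The bi-directed edges within $R(\mathbf K)$ are final before $\mathbf K$ is processed.*

**Step 1: every output $G$ is closed.** The inclusion of parents holds by Def. 4. It remains to show that $V\Rightarrow W$, $Z\leftrightarrow V$ and $Z\ne W$ imply $Z\leftrightarrow W$. We use induction on $Z$, from last to first in the order. Let the bow come from the block $\mathbf K\ni V$, with $W\in\mathbf C_{\mathbf K}$. There are three cases.

*(a) $Z\leftrightarrow V$ is in $L$.* Then $Z\in\mathbf K$ or $Z\in\partial\mathbf K\subseteq sp_L(W)$. Either way $Z\leftrightarrow W$.

*(b) $V\Rightarrow Z$, from a block $\mathbf K'\ni V$.* If $\mathbf K'=\mathbf K$, then $Z$ and $W$ lie in the same clique. Otherwise, by symmetry, assume $\mathbf K'\not\subseteq\mathbf K$. The set $\mathbf K'$ is connected and meets $\mathbf K$, so it contains a node of $\partial\mathbf K\subseteq sp_L(W)$. Thus $W\in\mathbf K'$ or $W\in\partial\mathbf K'\subseteq sp_L(Z)$. Either way $Z\leftrightarrow W$.

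*(c) $Z\Rightarrow V$, from a block $\mathbf J\ni Z$.* Then
$$Pa(\mathbf J)\subseteq pa(V)\subseteq pa(W),\qquad \partial\mathbf J\subseteq sp_L(V)\subseteq\mathbf K\cup sp_L(W).$$
If $\partial\mathbf J$ meets $\mathbf K$, then $\mathbf J\subseteq\mathbf K$, because $\mathbf K$ is a component of $L$ on $pa(W)$. This gives $Z\leftrightarrow W$.

Otherwise $W\in R(\mathbf J)$. Every $Y\in\mathbf C_{\mathbf J}\setminus\{V,W\}$ is a spouse of $V$ and is later than $Z$. By induction, $Y\leftrightarrow W$. Also $V\leftrightarrow W$. By $(*)$, the set $\mathbf C_{\mathbf J}\cup\{W\}$ was a clique when $\mathbf J$ was processed. Since $\mathbf C_{\mathbf J}$ is maximal, it contains $W$, and so $Z\leftrightarrow W$.

**Step 2: every diagram $H$ closed over $L$ is contained in an output.** Let $V\Rightarrow W$ in $H$, and let $Z\in sp_L(V)$. Then $Z\leftrightarrow W$ in $H$. The edge $W\to Z$ is impossible, since it would make $V$ an ancestor of its spouse in $L$. So either $Z\in sp_L(W)$ or $Z\Rightarrow W$.

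Apply this repeatedly within the component $\mathbf K$ of $V$ in $L$ on $pa(W)$. Every node of $\mathbf K$ has a bow to $W$, and $\partial\mathbf K\subseteq sp_L(W)$. Closedness also gives $Pa(\mathbf K)\subseteq pa(W)$. Hence $W\in R(\mathbf K)$, and the bows of $H$ are described by the sets
$$\mathbf C^H_{\mathbf K}=\{W\in R(\mathbf K): V\Rightarrow W\text{ in }H\text{ for all }V\in\mathbf K\}.$$
Each is a clique in $H$, by closedness.

Now run the algorithm, choosing $\mathbf C_{\mathbf K}\supseteq\mathbf C^H_{\mathbf K}$ at each block. This is always possible. The bows of $H$ within $R(\mathbf K)$ belong to blocks already processed, so $\mathbf C^H_{\mathbf K}$ is a clique of the current graph.

**Step 3: different branches give incomparable outputs.** At the first block where two branches differ, they choose distinct maximal cliques of the same graph. Each clique has a node that the other lacks. No other block can create the corresponding bows.

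**Conclusion.** By Step 1 and Prop. 1(1), all outputs are in $[\mathcal P]$. By Prop. 1(3) and Step 2, every maximal diagram is an output. Outputs over different LEGs disagree on the direction of some edge, so by Step 3 all outputs are pairwise incomparable. Since each output lies in a maximal diagram, each is itself maximal.

The orientations in (F3) can be listed with linear delay (Wienöbst et al., 2023), and the blocks of an LEG can be found in $O(n^3)$ time. The maximal cliques of a graph on $t$ nodes can be listed with delay $O(t^3)$ and polynomial space (Tsukiyama et al., 1977). No branch fails, so depth-first traversal has delay $O(n^3+\sum_{\mathbf K}|R(\mathbf K)|^3)=O(n^4)$. ∎

### B.3 The joint test

**Theorem 2 restated.** *Containment of $F$ in a member of $[\mathcal P]$ is decidable in polynomial time, and the maximal diagrams containing $F$ can be listed with polynomial delay.*

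*Proof.* We place the nodes in an order, from last to first. For an unplaced $W$, let $\Pi(W)$ consist of $W$ and the unplaced nodes joined to it in $\mathcal P$ by an edge that is not bi-directed. When $W$ is placed, freeze $\Pi(W)$. Let $D(W)$ be the component of $W$ on $\Pi(W)$ under the bi-directed edges of $\mathcal P$ and $F$.

An unplaced node $W$ is *eligible* if:

- **(E1)** there is no unplaced $U$ with $W\to U$ in $F$, or with $W\to U$ or $W\circ\!\!\to U$ in $\mathcal P$;
- **(E2)** its unplaced neighbours in the circle graph form a clique of that graph;
- **(E3)** $\Pi(W)\subseteq\Pi(Y)$ for every placed $Y$ with $W\in D(Y)$.

Repeatedly place any eligible node, and reject if there is none. A complete order defines an LEG $L$, by (E1), (E2) and (F3), and $F\cup L$ is acyclic. Accept if and only if $\mathrm{MAG}(F\cup L)=L$. This takes polynomial time, and acceptance is clearly correct.

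Call an LEG *feasible* if some diagram closed over it contains $F$. A feasible LEG passes the final test, by Prop. 1(1). Suppose a member of $[\mathcal P]$ contains $F$. By Prop. 1(3), a feasible LEG exists. We maintain the following invariant: some feasible LEG $L$ has a topological order ending with the placed nodes, in their assigned positions.

**An eligible node exists.** Let $G$ be the closure of $F\cup L$. For placed $Y$ we have $Pa_L(Y)=\Pi(Y)$. By closedness, the component of $Y$ in $G$ on $An(Y)$ consists of $Y$ and the nodes with a bow to $Y$. It lies within $Pa(Y)$, so Prop. 1(2) gives
$$D(Y)=\{Y\}\cup\{V:V\Rightarrow Y\text{ in }G\}.$$
The last unplaced node in the order of $L$ therefore satisfies (E3). It satisfies (E1) and (E2) because $L$ is an LEG containing the directed edges of $F$.

**Any eligible $W$ preserves the invariant.** Move $W$ to the last unplaced position. By (E1), this reverses only circle edges, and no edge of $F$. By (E2), the result $L'$ is an LEG. In it, $Pa_{L'}(W)=\Pi(W)$, the other unplaced nodes can only lose the parent $W$, and the placed nodes keep their parents.

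Let $T$ be the last node, in the old order, among $W$ and the unplaced nodes $Y$ with $W\Rightarrow Y$ in $G$. Then $T=W$ or $T\circ\!\!-\!\!\circ W$. We have
$$Sp_G(W)\subseteq Sp_G(T),\qquad sp_L(T)=sp_L(W),\qquad Pa_L(T)\subseteq\Pi(W).$$
These are trivial if $T=W$. Otherwise the first is closedness and the second is (F3). For the third, take a parent $U\ne W$ of $T$. If its edge to $T$ is a circle edge, then $U\circ\!\!-\!\!\circ W$, since the circle graph has no unshielded collider. If not, apply (F3).

Also, $T\Rightarrow Y$ implies $W\Rightarrow Y$ by closedness. In that case $Y$ is placed, by the choice of $T$.

Let $G'$ have the directed edges of $L'$ and the bi-directed edges of $G$, together with $W\leftrightarrow Y$ for all $Y\in Sp_G(T)\setminus\{W\}$. Then $F\subseteq G'$ and $Sp_{G'}(W)=Sp_G(T)$. We check that $G'$ is closed over $L'$. Each $Y\in Sp_G(T)\setminus\{W\}$ is of one of three kinds.

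- *$Y\in sp_L(T)$.* Then $W\leftrightarrow Y$ is an edge of $L'$.
- *$Y=T$, or $Y\Rightarrow T$ in $G$.* Then $Y\Rightarrow W$ in $G'$. We have $Pa_{L'}(Y)\subseteq Pa_L(T)\subseteq\Pi(W)$ and $Sp_{G'}(Y)=Sp_G(Y)\cup\{W\}\subseteq Sp_G(T)$.
- *$T\Rightarrow Y$ in $G$.* Then $Y$ is placed, $W\in D(Y)$, and $W\Rightarrow Y$ in $G'$. The inclusion of parents is (E3). The inclusion of spouses follows from $Sp_G(T)\subseteq Sp_G(Y)$.

For a bow $V\Rightarrow Y$ not involving $W$, the inclusions could fail only at the element $W$. If $W\in Sp_{G'}(V)$, then $T\in Sp_G(V)\subseteq Sp_G(Y)$, so $W\in Sp_{G'}(Y)$. If $W\in Pa_{L'}(V)$, then $V$ and $Y$ are placed and keep their parents. So $L'$ is feasible, and the algorithm eventually accepts.

**Listing.** Branch on the directions of the circle edges one at a time, adding each to $F$. Discard a branch if it is cyclic or fails the test. This lists the feasible LEGs with polynomial delay. For each, let $H$ be the closure of $F\cup L$, and run Algorithm 1 using only cliques that contain $\mathbf C^H_{\mathbf K}$. These are obtained from the maximal cliques of its common neighbourhood in $R(\mathbf K)$. By Step 2 in Section B.2, no branch fails. ∎

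### B.4 Every maximal diagram is needed

The next two proofs use the same device to obtain faithfulness.

**Lemma 2.** Let $N$ be a model on $L$ as in (F4). Let $M_\varepsilon$ be a model on $L$ that depends on $\varepsilon$ only through finitely many independent exogenous *switches*, each on with probability $\varepsilon$. Suppose it behaves as $N$ when all switches are on. Then its distribution $P_\varepsilon$ is positive and faithful for all sufficiently small $\varepsilon>0$.

*Proof.* All switches are on with positive probability, so $P_\varepsilon$ is positive. Each conditional independence is a system of polynomial equations in $\varepsilon$. If it is not a separation of $L$, it fails at $\varepsilon=1$, and so holds for only finitely many $\varepsilon$. ∎

**Theorem 3 restated.** *For each maximal $G$, there are a positive faithful $P$ and a weighted sum of effects whose lower bound is smaller in $G$ than in any other ME diagram.*

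*Proof.* Let $G$ be closed over the LEG $L$, and assume $n\ge2$. Take $N$ from (F4), and let $c=\min_{\mathbf v}P_N(\mathbf v)>0$.

**The data.** Give each node a private switch. Give each bi-directed edge of $L$ a switch shared by its endpoints. There are at most $n^2$ switches. A node is *active* if one of its switches is on, which has probability at most $n\varepsilon$. Let $g_V$ be the mechanism of $N$ when $V$ is active, and the logical OR of its parents otherwise. The empty OR is $0$. This defines a model on $L$, and we take $P=P_\varepsilon$.

**The query.** Let $q_W(b\mid\mathbf v)$ be the probability that $W=b$ when all other variables are set as in $\mathbf v$ by intervention. Let $\mathbf e^V$ and $\mathbf d^V$ be the indicator vectors of $\{V\}$ and $De_L(V)$. With sums over the bows and directed edges of $G$, define
$$\theta=\sum_{V\Rightarrow W}q_W(0\mid\mathbf d^V)+\varepsilon\sum_{V\to W}\Big[q_W(0\mid\mathbf e^V)+q_W(1\mid\mathbf 0)\Big].$$

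**A model on $G$ with small $\theta$.** Define $M^*$ as follows. For each bow $V\Rightarrow W$, the node $W$ compares the actual value of $V$ with $g_V(pa_V,\mathbf U_V)$. If any comparison fails, $W$ outputs the OR of its parents. Otherwise it uses $g_W$. Without intervention no comparison fails, so $M^*$ generates $P$.

This is a model on $G$. The required observed arguments are available because $Pa(V)\subseteq Pa(W)$. Suppose $W$ and $W'$ now share an exogenous variable. It is then shared by some $g_V$ and $g_{V'}$, where $V$ equals or has a bow to $W$, and $V'$ equals or has a bow to $W'$. Closedness gives $V'\in Sp_G(V)\subseteq Sp_G(W)$, and then $W\in Sp_G(V')\subseteq Sp_G(W')$.

In $M^*$ an inactive node always outputs the OR of its parents. Each square bracket is thus at most $2n\varepsilon$. For a bow $V\Rightarrow W$, the outcome $W=0$ under $\mathbf d^V$ requires that $W$ be active. It also requires $g_V(\mathbf 0,\mathbf U_V)=1$, so $V$ must be active too. These nodes are not spouses in $L$, so this has probability at most $n^2\varepsilon^2$. Summing over at most $n^2/2$ edges gives
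$$\theta(M^*)\le n^4\varepsilon^2.$$

**Other diagrams.** Let $H\in[\mathcal P]\setminus\{G\}$, and let $M$ be a model on $H$ generating $P$. By maximality, $H$ lacks an edge of $G$. Observing $\mathbf 0$ implies $f_V(\mathbf 0,\mathbf U_V)=0$ for every $V$, so in $M$,
$$q_V(1\mid\mathbf 0)\le1-P(\mathbf 0)\le n^2\varepsilon.\tag{1}$$

*Case 1: $H$ lacks a directed edge $V\to W$.* The corresponding square bracket equals $1$, so $\theta(M)\ge\varepsilon$.

In the remaining cases $H$ contains the directed edges of $L$. By Prop. 1(3), it has no others.

*Case 2: $H$ lacks the bi-directed edge of a bow $V\Rightarrow W$.* Consider the event that $W=0$ and its other ancestors agree with $\mathbf d^V$. Its probability under $P$ is at least $c\varepsilon^2(1-\varepsilon)^{n^2}$. To see this, turn on only the private switches of $V$ and $W$. The two mechanisms of $N$ give the required values with probability at least $c$.

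In $M$, the event implies $f_V(\mathbf 0,\mathbf U_V)=1$ and $f_W(\mathbf d^V,\mathbf U_W)=0$. These two events are independent. By (1),
$$\theta(M)\ge q_W(0\mid\mathbf d^V)\ge c\varepsilon(1-\varepsilon)^{n^2}/n^2.$$

*Case 3: $H$ lacks a bi-directed edge $A\leftrightarrow B$ of $L$.* Neither node is an ancestor of the other. Consider the event that $A=B=1$ and their other ancestors are $0$. Turning on only their shared switch shows that it has probability at least $c\varepsilon(1-\varepsilon)^{n^2}$. In $M$, independence and (1) bound it by $n^4\varepsilon^2$. For small $\varepsilon$, no such $M$ exists.

So $\theta$ attains a value $O(\varepsilon^2)$ on $G$, and is uniformly $\Omega(\varepsilon)$ on all other diagrams. Taking $\varepsilon$ small and applying Lemma 2 completes the proof. ∎

### B.5 A single effect

**Theorem 4 restated.** *There is a PAG on $r+3s+6$ nodes with $3^{rs}$ maximal diagrams, each of which is, for suitable data, the only one whose upper bound on $P_{X=0}(Y=1)$ exceeds $3/4+\delta$.*

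*Proof.* **The graph.** The nodes are $B_1,B_2,A,X,Z,Y$, together with $V_1,\dots,V_r$ and $W_1,\dots,W_{3s}$. Partition the $W_j$ into triples. Write $\vec V$ and $\vec W$ for the two vectors. For all $i$ and $j$, the graph $L$ has the edges

- $B_1\to A\leftarrow B_2$, $\ A\to V_i$, $\ A\to W_j$ and $V_i\to W_j$;
- $X\to Z$, $\ Z\leftrightarrow V_i$ and $Z\leftrightarrow W_j$;
- $W_j\leftrightarrow W_{j'}$ whenever they lie in different triples;
- an edge into $Y$ from each of $A$, $Z$, $V_i$ and $W_j$.

No node is an ancestor of a spouse. To see that $L$ is a MAG, consider an inducing path with an interior node. It avoids $Y$, which has neither children nor spouses. Its interior nodes are therefore among $A$ and the $V_i$. The only candidates are $B_1\to A\leftarrow B_2$ and $A\to V_i\leftrightarrow Z$, and neither is inducing.

Every arrowhead of $L$ lies in an unshielded collider. At $A$, use the pair $B_1,B_2$. At $Z$, pair $X$ with any spouse. At $V_i$, use $A,Z$. At $W_j$ and at $Y$, use $A,Z$, or two of the $V_i$, or two nodes of one triple. So all arrowheads appear in the PAG, and $L$ is its only LEG.

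The blocks are $\{B_1\}$ and $\{B_2\}$, read by $A$; $\{X\}$, read by $Z$; and each $\{V_i\}$, read by all the $W_j$. The node $Y$ reads no block, since $B_1$ and $X$ are not its parents. By Thm. 1, the maximal diagrams $G_{\mathbf C}$ are indexed by $\mathbf C=(\mathbf C_1,\dots,\mathbf C_r)$, where each $\mathbf C_i$ contains one node from each triple. There are $3^{rs}$ of them.

**The data.** Fix $\mathbf C$. Let $Z$ take values in $\{0,1\}^r$, and let all other variables be binary. For $z\in\{0,1\}^r$, put
$$\Lambda_j(z)=\sum_{i:\,W_j\in\mathbf C_i}z_i\pmod 2.$$
Call a configuration *winning* if $A=1$ and $\vec V=Z$, or if $A=0$ and $\vec W=\Lambda(Z)$.

Give each node a private switch. When its switch is on, it follows a model $N$ from (F4). Otherwise it follows
$$B_1=B_2=0,\quad A=\alpha,\quad X=1,\quad Z=\mathbf 0,\quad V_i=A\lambda_i,\quad W_j=(1-A)\Lambda_j(\nu),$$
and $Y$ indicates a winning configuration. Here $\alpha$, the $\lambda_i$ and the $\nu_i$ are new independent fair bits. The nodes that use $\nu_i$ form a clique of $L$, so this is a model on $L$. Take $P=P_\varepsilon$. Claim 1 holds because every maximal diagram contains $L$.

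**The diagram $G_{\mathbf C}$.** Change the model in two ways. Replace $\nu$ by $\lambda$. Let $Z$ output $\lambda$ whenever the actual value of $X$ differs from the value given by the mechanism of $X$. The result is a model on $G_{\mathbf C}$.

Without intervention, the second change has no effect. The first does not alter the distribution either. Given all other exogenous variables, $A$ is fixed, and the original model uses only $\lambda$ if $A=1$ and only $\nu$ if $A=0$.

Under $do(X=0)$ with all switches off, $Z=\lambda$ and $Y=1$. Hence $P_{X=0}(Y=1)\ge1-n\varepsilon$.

**The other diagrams.** Let $M$ be a model on $G_{\mathbf C'}$ generating $P$, with $\mathbf C'\ne\mathbf C$. Let $Z^*$ be the value of $Z$ under $do(X=0)$, and let $\vec V^a,\vec W^a$ be the values under $do(A=a)$. These are jointly independent of $A$, because $\{A,B_1,B_2\}$ is a component. Thus $\vec V^a$ has distribution $P(\vec V\mid A=a)$.

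Since $Y$ has no spouses, its distribution given its parents is unchanged by $do(X=0)$. It equals $1$ with probability at most $\varepsilon$ on a losing configuration. The intervention does not affect $A$, $\vec V$ or $\vec W$. With $E_1=\{\vec V^1=Z^*\}$ and $E_0=\{\vec W^0=\Lambda(Z^*)\}$, we obtain
$$P_{X=0}(Y=1)\le\varepsilon+\big(\tfrac12+\varepsilon\big)\big(\Pr(E_0)+\Pr(E_1)\big).\tag{2}$$

Choose $i$ and $j$ with $W_j\in\mathbf C_i\setminus\mathbf C'_i$. Let $\widetilde W$ be the output of $f_{W_j}$ when all its parents are $0$. We have $\Pr(\vec V^0\ne\mathbf 0)\le r\varepsilon$. On the event $E_0\cap E_1\cap\{\vec V^0=\mathbf 0\}$,
$$\widetilde W=\Lambda_j(\vec V^1).$$
This equation determines $V_i^1$ from $\widetilde W$ and the other $V_{i'}^1$. But $V_i^1$ is independent of these variables, because in $G_{\mathbf C'}$ the node $V_i$ is a spouse of neither $W_j$ nor any $V_{i'}$. It takes each value with probability at most $\frac12+\varepsilon$.

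Hence $\Pr(E_0\cap E_1)\le\frac12+(r+1)\varepsilon$, and so $\Pr(E_0)+\Pr(E_1)\le\frac32+(r+1)\varepsilon$. The right side of (2) is then at most $3/4+O(r\varepsilon)$. Take $\varepsilon$ small and apply Lemma 2. ∎

### B.6 The worst-case count

**Theorem 5 restated.** $3^{n^2/12-O(n)}\le\kappa(n)\le\mu(n)\le3^{n^2/12+O(n^{5/3}\log n)}$.

*Proof.* Apply Thm. 4 with $s=\lfloor(n-6)/6\rfloor$, $r=n-6-3s$ and $\delta<1/8$. Any ME diagram lies in some $G_{\mathbf C'}$, so it attains the upper bound for at most one of the $3^{rs}$ distributions. This gives $\kappa(n)\ge3^{rs}=3^{n^2/12-O(n)}$. Since $\mathrm{Max}(\mathcal P)$ is sufficient, $\kappa(n)\le\mu(n)$.

There are at most $n!$ LEGs. For the last inequality, it therefore suffices to count the branches of Algorithm 1 over one LEG $L$. Put $\Delta=\lceil n^{1/3}\rceil$.

**Fingerprints.** Consider a branch and a block $\mathbf K$. Let $I_{\mathbf K}$ be the graph on $R(\mathbf K)$ joining the pairs that are *not* spouses. The chosen set $\mathbf C_{\mathbf K}$ is a maximal independent set of $I_{\mathbf K}$.

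While the remaining part of $I_{\mathbf K}$ has a node of degree at least $\Delta$, examine the first such node. If it belongs to $\mathbf C_{\mathbf K}$, put it in a set $\mathbf S_{\mathbf K}$ and delete it together with its neighbours. Otherwise delete only that node. Let $\mathbf T_{\mathbf K}$ be the set of non-isolated nodes of the final graph.

Then $|\mathbf S_{\mathbf K}|\le|R(\mathbf K)|/\Delta$, and all degrees within $\mathbf T_{\mathbf K}$ are below $\Delta$. The procedure can be replayed from $I_{\mathbf K}$ and $\mathbf S_{\mathbf K}$ alone. The set $\mathbf C_{\mathbf K}\setminus\mathbf S_{\mathbf K}$ survives the deletions. It is a maximal independent set of the final graph, since no surviving node has a neighbour in $\mathbf S_{\mathbf K}$.

A graph on $t$ nodes has at most $3^{t/3}$ maximal independent sets (Moon and Moser, 1965). Given $I_{\mathbf K}$ and $\mathbf S_{\mathbf K}$, there are thus at most $3^{|\mathbf T_{\mathbf K}|/3}$ possibilities for $\mathbf C_{\mathbf K}$.

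**Claim.** On every branch, $e:=\sum_{\mathbf K}|\mathbf T_{\mathbf K}|\le(n^2+3n\Delta^2)/4$.

Fix a representative $\rho(\mathbf K)\in\mathbf K$ for each block. Let $\Gamma$ be the subgraph of $L$ with the edges $\rho(\mathbf K)\to W$ for $W\in\mathbf T_{\mathbf K}$. An edge determines its block, so $\Gamma$ has $e$ edges.

By acyclicity, a triangle of $\Gamma$ has edges $U\to W$, $U\to W'$ and $W\to W'$. Let them come from blocks $\mathbf K$, $\mathbf K'$ and $\mathbf J$, respectively. We first show that $\mathbf K=\mathbf K'$.

Since $W'$ reads $\mathbf J\ni W$, we have $\mathbf K\subseteq pa(W)\subseteq pa(W')$. The connected set $\mathbf K$ meets the component $\mathbf K'$ of $L$ on $pa(W')$, so $\mathbf K\subseteq\mathbf K'$. If the inclusion were strict, $\mathbf K'$ would contain a node of $\partial\mathbf K\subseteq sp_L(W)$, and hence $W$ itself. Then $\mathbf J=\mathbf K'$ and $W=\rho(\mathbf J)=U$, which is impossible.

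So $W$ and $W'$ both lie in $\mathbf T_{\mathbf K}$. If they are not spouses, they are adjacent in $I_{\mathbf K}$. Otherwise $W\Rightarrow W'$, and $Sp(W)\subseteq Sp(W')$ in the output. By $(*)$, every $I_{\mathbf K}$-neighbour of $W'$ is then an $I_{\mathbf K}$-neighbour of $W$, and $W'$ has such a neighbour in $\mathbf T_{\mathbf K}$.

In both cases, $W$ is within distance two of $W'$ in a graph with degrees below $\Delta$. Given the edge $U\to W'$, there are at most $\Delta^2$ choices of $W$. So $\Gamma$ has at most $e\Delta^2$ triangles.

On the other hand, an edge $ab$ lies in at least $\deg a+\deg b-n$ triangles. Summing over edges and applying the Cauchy–Schwarz inequality gives at least $e(4e-n^2)/(3n)$ triangles. Comparing the two counts proves the claim.

**Counting branches.** The *fingerprint* of a branch is the set of pairs $(\mathbf K,W)$ with $W\in\mathbf S_{\mathbf K}$. It contains at most $n^2/\Delta$ of at most $n^2$ pairs. There are therefore at most $(n^2+1)^{n^2/\Delta}$ fingerprints.

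The branches with a given fingerprint form a tree. At a vertex of this tree for block $\mathbf K$, the earlier choices and the fingerprint determine $\mathbf T_{\mathbf K}$, and there are at most $3^{|\mathbf T_{\mathbf K}|/3}$ children. Descend from the root by choosing children uniformly at random. By the claim, each leaf is reached with probability at least $3^{-(n^2+3n\Delta^2)/12}$. The number of leaves is at most the reciprocal of this probability. Hence
$$\mu(n)\le n!\,(n^2+1)^{n^2/\Delta}\,3^{(n^2+3n\Delta^2)/12}=3^{\,n^2/12+O(n^{5/3}\log n)}.\qquad∎$$
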